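# A Short Proof of Global Convergence of a Filter Active-Set Algorithm for Ball/Sphere Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen, Zhang and Yang designed a filter active-set algorithm for minimizing a function over a product of balls and spheres. They proved that some iterate, or some accumulation point of the iterates, is a KKT point, provided that the objective is twice continuously differentiable and the Hessian approximations are bounded and uniformly positive definite. We give a short, self-contained proof of this theorem. The algorithm and the assumption on the Hessian approximations are unchanged, and the objective need only be continuously differentiable. If the conclusion failed, one fixed step size would be acceptable at every nearly feasible iterate, and no such iterate could enter the filter. All but finitely many iterations would then lower the objective by a fixed amount, which is impossible.

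**Keywords.** SQP, active set, filter, line search, global convergence, ball/sphere constraints

**AMS subject classification.** 65K05, 90C30

## 1 Introduction

This paper concerns the ball/sphere constrained optimization problem

$$
\text{(BCOP)}\quad\left\{\begin{array}{ll}
\min\limits_{x\in\mathbb R^n} & f(x)\\
\text{s.t.} & c_i(x):=\|x_{[i]}\|^2-1=0,\quad i\in\mathcal E,\\
& c_i(x):=\|x_{[i]}\|^2-1\le 0,\quad i\in\mathcal I,
\end{array}\right.
$$

where $x$ is split into blocks $x_{[1]},\dots,x_{[m]}$, and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. Two instances are the nearest correlation matrix problem with factor structure [1] and the maximal correlation problem [3].

Shen, Zhang and Yang [11] solve BCOP by an active-set SQP method, globalized by the filter technique of Fletcher and Leyffer [5]. Their global convergence theorem [11, Theorem 3.11] assumes that $f$ is twice continuously differentiable and that the Hessian approximations are bounded and uniformly positive definite. It asserts that the method reaches a KKT point or has one as an accumulation point. The proof rests on ten preliminary results and a lemma from [10], and it ends with three cases. It analyzes the line search separately at feasible iterates, along infinitely many filter entries, and after the last filter entry. (Our numbering and comparisons refer to the 2014 preprint of [11].)

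This pattern goes back to Fletcher, Leyffer and Toint [6] and, for line searches, to Wächter and Biegler [12]. It is still in use; see Xu and Shames [13]. Filter entries are allowed to approach feasibility, so one must control steps that shrink with the constraint violation. Gonzaga, Karas and Vanti [7] and Ribeiro, Karas and Gonzaga [9] isolate this difficulty in an efficiency condition, which depends on the current filter and has to be verified for each way of computing the step. Kiessling, Leyffer and Vanaret [8] streamline the analysis of a different, trust-region algorithm, in which a funnel replaces the filter.

Our proof needs no shrinking steps. Suppose that the closure of the set of iterates contains no KKT point. We fix a step size $\bar\alpha$ and a level $\varepsilon$ proportional to it, and prove by induction that *no iterate with constraint violation at most $\varepsilon$ ever enters the filter*. As long as this holds, the step size $\bar\alpha$ is acceptable at every such iterate, which in turn keeps that iterate out of the filter. The line search is thus examined once, at one step size. A second simplification is a single inequality that bounds the slope of both kinds of search direction by the KKT residual. The result is Theorem 3.4, which is the theorem of [11] with $f$ only continuously differentiable. The local convergence rate in [11, Section 4] is a separate result under further assumptions and is not treated here.

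Several ingredients are known, and we reprove them in the form needed. The argument that only finitely many filter entries can stay away from feasibility is the standard filter lemma [2, 6]. The principle that the filter is not augmented near a feasible nonstationary point underlies [6, 7, 9, 12]. The slope identity in Lemma 3.2 comes from [11, (3.35) and (3.44)], and the comparison with the current iterate in Lemma 3.3 comes from [11, Lemma 3.8].

Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $L(x,\lambda)=f(x)+c(x)^T\lambda$. For an index set $\mathcal J$, the vector $c_{\mathcal J}$ has entries $c_i$ and the matrix $\nabla c_{\mathcal J}$ has columns $\nabla c_i$, $i\in\mathcal J$. The *violation* of constraint $i$ is $|c_i(x)|$ for $i\in\mathcal E$ and $\max\{c_i(x),0\}$ for $i\in\mathcal I$. The largest violation is denoted by $h(x)$. We write $h_k=h(x^k)$ and $f_k=f(x^k)$.

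## 2 Algorithm

This section restates [11, Algorithm 3] with no limit on the number of iterations. Its parameters satisfy

$$
\beta,\gamma,r\in(0,1),\quad \eta,\alpha_\phi\in(0,\tfrac12),\quad \delta\ge\gamma/\eta,\quad \xi,\zeta_1>0,\quad \zeta_2\in(2,3).
$$

### 2.1 The working set

A point $x$ is a KKT point of BCOP exactly when the residual

$$
\Psi(x,\lambda)=\begin{pmatrix}\nabla_xL(x,\lambda)\\ |c_{\mathcal E}(x)|\\ \min\{-c_{\mathcal I}(x),\lambda_{\mathcal I}\}\end{pmatrix}
$$

vanishes for some $\lambda\in\mathbb R^m$. Let $\bar\lambda^k$ be the multiplier estimate available at the start of iteration $k$; our proof allows it to be any vector. The working set, of the type studied in [4], is

$$
\mathcal A_k=\mathcal E\cup\Big\{i\in\mathcal I\ \Big|\ c_i(x^k)\ge-\min\{\|\Psi(x^k,\bar\lambda^k)\|^{1/2},10^{-6}\}\Big\}. \tag{2.1}
$$

The iterates are kept in $\Omega_p=\{x\mid \|x_{[i]}\|^2\ge\frac12\text{ for all }i\in\mathcal E\}$. Hence the columns of $N_k:=\nabla c_{\mathcal A_k}(x^k)$, which are mutually orthogonal, have squared norms $4\|x^k_{[i]}\|^2\ge2$. That is,

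$$
N_k^TN_k\succeq 2I. \tag{2.2}
$$

### 2.2 The search direction

Let $B_k$ be the symmetric positive definite Hessian approximation. For a vector $w$ indexed by $\mathcal A_k$, let $(d(w),\lambda(w))$ be the unique solution of

$$
B_kd+N_k\lambda=-\nabla f(x^k),\qquad N_k^Td=w. \tag{2.3}
$$

Set FAST=TRUE if $\lambda_i(-c_{\mathcal A_k}(x^k))\ge0$ for all $i\in\mathcal A_k\cap\mathcal I$, and FAST=FALSE otherwise. Define

$$
(z^k,\lambda^k)=(d(w),\lambda(w)),\qquad w=\begin{cases}-c_{\mathcal A_k}(x^k),&\text{FAST=TRUE},\\ 0,&\text{FAST=FALSE},\end{cases}
$$

and extend $\lambda^k$ by zeros to $\mathbb R^m$. The search direction is $d^k=d(u^k)$, where for $i\in\mathcal A_k$

$$
u_i^k=\begin{cases}\lambda_i^k-\max\{c_i(x^k),0\},& i\in\mathcal I\text{ and }\lambda_i^k<0,\\ -c_i(x^k),&\text{otherwise}.\end{cases} \tag{2.4}
$$

If FAST=TRUE, then $u^k=-c_{\mathcal A_k}(x^k)$ and $d^k=z^k$; this is the vector $d^{k,0}$ of [11]. If FAST=FALSE, then $z^k$ and $d^k$ are the vectors $d^{k,1}$ and $d^{k,2}$ of [11]. In both cases

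$$
\nabla c_i(x^k)^Td^k\le-c_i(x^k)\quad(i\in\mathcal A_k),\qquad\text{with equality for }i\in\mathcal E. \tag{2.5}
$$

We write $\Delta_k=-\nabla f(x^k)^Td^k$. When FAST=TRUE, the algorithm also computes a second order correction $\hat d^k$. Its formula is irrelevant to the proof, and it may be any vector.

### 2.3 The filter

**Definition 2.1.** *A point $x$ is acceptable to a pair $(a,b)$ if*

$$
h(x)\le\beta a\qquad\text{or}\qquad f(x)\le b-\gamma\min\{h(x),h(x)^2\}.
$$

*It is acceptable to a set of pairs if it is acceptable to each of them.*

Acceptability is *monotone*: it persists when $h(x)$ and $f(x)$ decrease, and when $a$ and $b$ increase. The filter $\mathcal F_k$ is a finite set of pairs. When a pair is added, the older pairs that it dominates (those at least as large in both components) are deleted.

A trial point $\hat x$ with step size $\alpha$ belongs to *Case 2* if FAST=TRUE and $\alpha=1$, and to *Case 1* otherwise. The *switching condition at level $t\ge0$* is

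$$
\alpha\Delta_k>\delta t^2\qquad\text{and, in Case 2 only,}\qquad \zeta_1\|d^k\|^{\zeta_2}\ge t. \tag{2.6}
$$

If it holds at one level, it holds at every lower level. The algorithm tests it at level $h_k$. The *sufficient reduction condition* is

$$
f_k-f(\hat x)\ge\begin{cases}\eta\alpha\Delta_k,&\text{Case 1},\\ \eta\min\{\Delta_k,\xi\|d^k\|^{\zeta_2}\},&\text{Case 2}.\end{cases} \tag{2.7}
$$

> **Acceptance Rule.** The trial point $\hat x$ passes if it lies in $\Omega_p$, is acceptable to $\mathcal F_k\cup\{(h_k,f_k)\}$, and satisfies (2.7) whenever (2.6) holds at level $h_k$.

### 2.4 Feasibility restoration phase

Backtracking is limited to step sizes larger than

$$
\alpha^k_{\min}=\begin{cases}\min\{1-\beta,\ \gamma h_k/\Delta_k,\ \delta h_k^2/\Delta_k\},&\Delta_k>0,\\ \alpha_\phi,&\text{otherwise}.\end{cases} \tag{2.8}
$$

If no trial point passes, $x^k$ is projected onto the feasible set by normalizing each block that violates its constraint.

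### 2.5 The statement of the algorithm

**Algorithm 1** (FilterASM [11]). Choose $x^0\in\Omega_p$ and $\chi>h(x^0)$, and set $\mathcal F_0=\{(\chi,-\infty)\}$. For $k=0,1,2,\dots$:

1. Compute $\mathcal A_k$, $\lambda^k$ and $d^k$. Stop if FAST=TRUE and $d^k=0$.
2. If FAST=TRUE, try $x^k+d^k+\hat d^k$, with step size $\alpha=1$. Next try $x^k+\alpha d^k$ for $\alpha=1,r,r^2,\dots$, as long as $\alpha>\alpha^k_{\min}$. The first trial point that passes the Acceptance Rule becomes $x^{k+1}$.
3. If none passes, obtain $x^{k+1}$ from the restoration phase.
4. Call the iteration *f-type* if a trial point passed and satisfied (2.6) at level $h_k$; in that case $\mathcal F_{k+1}=\mathcal F_k$. Otherwise call it *h-type*, and add $(h_k,f_k)$ to the filter.

**Lemma 2.1.** *Every iterate $x^k$ lies in $\Omega_p$, satisfies $h_k\le\chi$, and is acceptable to $(h_l,f_l)$ for each h-type iteration $l<k$.*

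**Proof** This is clear for $k=0$. A feasible point lies in $\Omega_p$ and is acceptable to every pair. So whether $x^{k+1}$ comes from step 2 or step 3, it lies in $\Omega_p$ and is acceptable to $\mathcal F_k\cup\{(h_k,f_k)\}$. By monotonicity it is also acceptable to all deleted pairs. Acceptability to $(\chi,-\infty)$ gives $h_{k+1}\le\beta\chi$. □

## 3 Global convergence

We make two assumptions.

**(A1)** The function $f$ is continuously differentiable.

**(A2)** There is $\tau\ge1$ such that $\tau^{-1}I\preceq B_k\preceq\tau I$ for all $k$.

Let $X$ be the closure of the set of iterates. It is compact, since $\|x^k_{[i]}\|^2\le1+\chi$ by Lemma 2.1.

**Lemma 3.1.** *Under* (A1)–(A2), *there is $M\ge1$ that bounds $\|\nabla f(x^k)\|$, $\|\lambda^k\|$ and $\|d^k\|$ for all $k$.*

**Proof** The quantities $\nabla f(x^k)$, $c(x^k)$, $N_k$ and $B_k^{-1}$ are bounded, and $W_k:=N_k^TB_k^{-1}N_k\succeq(2/\tau)I$ by (2.2). Solving (2.3) gives

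$$
\lambda(w)=-W_k^{-1}\big(w+N_k^TB_k^{-1}\nabla f(x^k)\big),\qquad d(w)=-B_k^{-1}\big(\nabla f(x^k)+N_k\lambda(w)\big).
$$

Thus bounded vectors $w$ yield solutions bounded uniformly in $k$. This bounds $\lambda^k$, then $u^k$, and then $d^k$. □

The next inequality holds for either value of FAST.

**Lemma 3.2.** *Under* (A1)–(A2), *with $C=m(\chi+M)$, we have for all $k$*

$$
\Delta_k\ \ge\ \tau^{-1}\|\Psi(x^k,\lambda^k)\|^2-Ch_k. \tag{3.1}
$$

**Proof** We drop the index $k$. By (2.3), $\nabla_xL(x,\lambda)=-Bz$ and $N^Td=u$, so $\Delta=z^TBd+\sum_{i\in\mathcal A}\lambda_iu_i$. Moreover $z^TB(d-z)=0$: either $d=z$, or $N^Tz=0$ while $B(d-z)$ lies in the range of $N$. Since $B^2\preceq\tau B$,

$$
\Delta=z^TBz+\sum_{i\in\mathcal A}\lambda_iu_i\ \ge\ \tau^{-1}\|\nabla_xL(x,\lambda)\|^2+\sum_{i\in\mathcal A}\lambda_iu_i. \tag{3.2}
$$

Let $\psi_i$ be the component of $\Psi(x,\lambda)$ belonging to constraint $i$. For $i\notin\mathcal A$ we have $c_i<0=\lambda_i$, so $\psi_i=0$. For $i\in\mathcal A$, (2.4) gives the following.

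- If $i\in\mathcal I$ and $\lambda_i<0$, then $\psi_i^2\le\lambda_i^2+h^2\le\lambda_iu_i+h^2$.
- If $i\in\mathcal I$ and $c_i\le0\le\lambda_i$, then $\psi_i^2\le-c_i\lambda_i=\lambda_iu_i$.
- Otherwise $|\psi_i|=|u_i|=|c_i|\le h$, so $\psi_i^2\le\lambda_iu_i+Mh+h^2$.

As $h\le\chi$, in each case $\lambda_iu_i\ge\psi_i^2-(\chi+M)h$. Inserting this into (3.2) and using $\tau\ge1$ proves (3.1). □

We now come to the fixed step size.

**Lemma 3.3.** *Suppose that* (A1)–(A2) *hold and that $X$ contains no KKT point. Then there is $\varepsilon>0$ such that every iteration $k$ with $h_k\le\varepsilon$ is f-type, and its accepted trial point satisfies* (2.6) *at level $\varepsilon$.*

**Proof** We first check that

$$
\omega:=\inf\{\|\Psi(x,\lambda)\|\mid x\in X,\ \lambda\in\mathbb R^m\}>0.
$$

Let $x\in X$ and $\|\Psi(x,\lambda)\|\le\frac12$. If $\|x_{[i]}\|\ge\frac12$, the $i$th block of $\nabla_xL$ gives $|\lambda_i|\le\|\nabla f(x)\|+\frac12$. If $\|x_{[i]}\|<\frac12$, then $-c_i(x)>\frac34$, which forces $i\in\mathcal I$ and $|\lambda_i|\le\frac12$. These pairs $(x,\lambda)$ therefore form a compact set. The continuous map $\Psi$ has no zero on it, so $\omega>0$.

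Put $\sigma=\omega^2/(2\tau)$. Choose $\bar\alpha\in\{r,r^2,\dots\}$ so small that, with $\varepsilon:=M^2\bar\alpha/\beta$,

$$
\varepsilon\le\min\{\tfrac12,\ \beta\chi,\ \sigma/C,\ \zeta_1(\sigma/M)^{\zeta_2}\},\qquad \delta\varepsilon^2<\bar\alpha\sigma,\qquad 3M^2\bar\alpha\le\min\{\sqrt\omega,10^{-6}\}, \tag{3.3}
$$

and

$$
\|\nabla f(x^k+td^k)-\nabla f(x^k)\|\le(1-\eta)\sigma/M\qquad\text{for all }k\text{ and }0\le t\le\bar\alpha. \tag{3.4}
$$

This is possible because $\varepsilon$ is proportional to $\bar\alpha$ and $\nabla f$ is uniformly continuous on bounded sets.

We use induction on $k$. Let $h_k\le\varepsilon$, and assume the assertion for all earlier iterations. Then **every pair in $\mathcal F_k$ has first component larger than $\varepsilon$**.

By (3.1) and (3.3), $\Delta_k\ge2\sigma-C\varepsilon\ge\sigma$, and hence $\|d^k\|\ge\sigma/M$. So the algorithm does not stop in step 1. By (3.3), every trial point with step size $\alpha\ge\bar\alpha$ satisfies (2.6) at level $\varepsilon$, and therefore also at level $h_k$. Also $\alpha^k_{\min}\le\delta\varepsilon^2/\sigma<\bar\alpha$. It now suffices to show that

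$$
\hat x=x^k+\bar\alpha d^k
$$

passes the Acceptance Rule, for then step 2 ends at $\hat x$ or earlier, with a step size of at least $\bar\alpha$.

*The constraints.* We have

$$
c_i(\hat x)=c_i(x^k)+\bar\alpha\nabla c_i(x^k)^Td^k+\bar\alpha^2\|d^k_{[i]}\|^2.
$$

For $i\notin\mathcal A_k$, (2.1) gives $c_i(x^k)<-\min\{\sqrt\omega,10^{-6}\}$. In particular $\|\nabla c_i(x^k)\|\le2$, so $c_i(\hat x)\le c_i(x^k)+3M^2\bar\alpha<0$. For $i\in\mathcal A_k$, (2.5) bounds the violation at $\hat x$ by $(1-\bar\alpha)h_k+\bar\alpha^2M^2=(1-\bar\alpha)h_k+\bar\alpha\beta\varepsilon$. Thus

$$
h(\hat x)\le\max\{h_k,\beta\varepsilon\}\le\varepsilon. \tag{3.5}
$$

Since $\varepsilon\le\frac12$, it follows that $\hat x\in\Omega_p$.

*The objective.* The mean value theorem and (3.4) give

$$
f_k-f(\hat x)\ge\bar\alpha\Delta_k-\bar\alpha(1-\eta)\sigma\ge\eta\bar\alpha\Delta_k>\eta\delta\varepsilon^2\ge\gamma h(\hat x)^2. \tag{3.6}
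$$

Hence $\hat x$, which belongs to Case 1, satisfies (2.7) and is acceptable to $(h_k,f_k)$.

*The filter.* The point $\hat x$ is acceptable to $(\chi,-\infty)$ because $h(\hat x)\le\varepsilon\le\beta\chi$. Any other pair in $\mathcal F_k$ is $(h_l,f_l)$ for an h-type iteration $l<k$, and $h_l>\varepsilon$. If $h(\hat x)\le\beta\varepsilon$, then $\hat x$ is acceptable to this pair. If not, then $h(\hat x)\le h_k$ by (3.5) and $f(\hat x)<f_k$ by (3.6). Since $x^k$ is acceptable to the pair by Lemma 2.1, so is $\hat x$, by monotonicity.

Thus $\hat x$ passes, and the induction is complete. □

**Theorem 3.4.** *Under* (A1)–(A2), *Algorithm 1 has at least one of the following outcomes:*

*(i) some iterate $x^k$ is a KKT point of BCOP;*

*(ii) the sequence $\{x^k\}$ is infinite and has an accumulation point that is a KKT point of BCOP.*

**Proof** Suppose that $X$ contains no KKT point, and take $\varepsilon$ from Lemma 3.3. Every iteration then produces a next iterate. For $h_k=0$ this follows from Lemma 3.3. For $h_k>0$, the stopping test fails by (2.5), and backtracking is finite because $\alpha^k_{\min}>0$. So the sequence is infinite.

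Every h-type iteration has $h_k>\varepsilon$. If there were infinitely many, a subsequence of their pairs $(h_k,f_k)$ would converge to some $(h_*,f_*)$ with $h_*\ge\varepsilon$. By Lemma 2.1, each iterate of this subsequence is acceptable to the pair of the preceding one. In the limit,

$$
h_*\le\beta h_*\qquad\text{or}\qquad f_*\le f_*-\gamma\min\{h_*,h_*^2\},
$$

and both are false. Hence all sufficiently late iterations are f-type.

Every f-type iteration satisfies (2.6) at level $\varepsilon$. This holds by Lemma 3.3 if $h_k\le\varepsilon$, and by lowering the level if $h_k>\varepsilon$. Combining (2.6) with (2.7), we obtain

$$
f_k-f_{k+1}\ge\eta\min\{\delta\varepsilon^2,\ \xi\varepsilon/\zeta_1\}>0
$$

for all large $k$. Thus $f_k\to-\infty$, although $f$ is bounded on $X$. This contradiction shows that $X$ contains a KKT point, which is either an iterate or an accumulation point of the iterates. □

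**Remark 3.1.** *In outcome (i), the computed multiplier certifies the KKT point, that is, $\Psi(x^k,\lambda^k)=0$. To see this, let $\lambda^*$ be a KKT multiplier at $x^k$; it vanishes outside $\mathcal A_k$. If FAST=FALSE, uniqueness in* (2.3) *gives $\lambda^k=\lambda^*$. If FAST=TRUE, then $\Delta_k=-c(x^k)^T\lambda^*=0$ and $h_k=0$, so* (3.1) *applies.*

## 4 Conclusion

We have proved the global convergence theorem of [11] for a continuously differentiable objective and bounded, uniformly positive definite Hessian approximations. The argument consists of one descent inequality, one trial step size fixed for the whole run, and an induction that keeps nearly feasible iterates out of the filter. It does not depend on the form of the second order correction or on the multiplier estimate used to select the working set.
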